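\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\etav}{\boldsymbol{\eta}}
\newcommand{\alphav}{\boldsymbol{\alpha}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\osc}{osc}

\title{On the Lipschitz Continuity of the\\ Sparse Regression LDPC Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

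\begin{abstract}
Sparse regression LDPC codes are decoded by approximate message passing (AMP) with a denoiser that runs belief propagation (BP) on a non-binary factor graph.
Ebert, Chamberland, and Narayanan proved that this denoiser is Lipschitz continuous under a girth condition by tracking its derivatives through a computation tree.
This article gives a proof of a few lines that uses neither derivatives nor trees.
The denoiser is built from exponentials by addition, multiplication, and division, and each of these operations preserves the property of having a Lipschitz logarithm.
The proof covers every factor graph, every choice of edge labels, and every number of BP iterations.
A separate count gives an explicit Lipschitz constant which, for bounded degrees and a fixed number of iterations, is independent of the block length and the field size.
\end{abstract}

\section{Introduction and Background}
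\label{section:Introduction}

Low-density parity check (LDPC) codes are commonly decoded by belief propagation (BP)~\cite{richardson2008modern}, and sparse regression codes by approximate message passing (AMP)~\cite{rush2017capacity}.
Ebert, Chamberland, and Narayanan~\cite{ebert2023sparse} concatenate the two codes and merge their decoders, so that every AMP step calls $N$ iterations of BP as its denoiser.
The state evolution theory for non-separable denoisers~\cite{berthier2020state} has a Lipschitz hypothesis.
Accordingly, the main theorem of~\cite{ebert2023sparse}, Theorem~16, asserts that this \emph{BP-N denoiser} is Lipschitz continuous when $N$ is less than the girth of the factor graph.\footnote{All comparisons and statement numbers refer to the January 2023 article. We have not consulted its later extended version.}

The proofs of such statements that we know of compute a Jacobian.
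Amalladinne \textit{et al.}\ do so for one round of BP in unsourced random access~\cite[App.~C]{amalladinne2022unsourced}.
The proof in~\cite[App.~B]{ebert2023sparse} finds a special form for the derivative of a message and shows by induction that this form survives both kinds of node update; it is written out for unit edge labels.
Liu, Hsieh, and Venkataramanan give a shorter computation for binary codes~\cite[Lemma~1 and Cor.~1]{liu2024coded}.
They apply the chain rule to the $\tanh$ update along the unique path between two nodes, again under a girth condition.

A different line of work measures perturbations of BP multiplicatively, mainly to study convergence on graphs with cycles.
Ihler, Fisher, and Willsky follow the dynamic range of message errors~\cite{ihler2005loopy}, and Mooij and Kappen differentiate the update of log-messages in a quotient norm~\cite{mooij2007sufficient}.
In numerical analysis, it is a classical principle that adding, multiplying, and dividing positive numbers keeps relative errors under control; see, e.g.,~\cite{demmel1999computing}.
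We borrow both the multiplicative viewpoint and this principle.

The contribution of this article is to observe that the principle alone proves the theorem of~\cite{ebert2023sparse}.
Variable updates, check updates, and normalizations need no separate analysis, because all that matters about them is that they contain no subtraction.
The girth and the edge labels play no role either.
Section~\ref{section:SystemModel} defines the denoiser, and Section~\ref{section:Lipschitz} contains the entire proof, which invokes no outside result.
The appendix is not needed for the theorem.
It supplies explicit constants, and in particular it improves the bound $1/\tau^2$ on Jacobian entries from~\cite[Prop.~15]{ebert2023sparse} to $1/(4\tau^2)$ when no variable is repeated in a computation tree.

\section{System Model}
\label{section:SystemModel}

At every step, AMP passes to its denoiser an effective observation $\rv = (\rv_1, \ldots, \rv_L) \in \mathbb{R}^{qL}$.
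Section $\rv_\ell$ has one entry $\rv_\ell(g)$ for each element $g$ of the finite field $\Fq$.
The denoiser also has a parameter $\tau > 0$, the effective noise level.
Nothing else about AMP is needed here.
Throughout, $\|\cdot\|$ is the Euclidean norm.

\subsection{Non-Binary LDPC Graphs}

The outer code is described by a finite bipartite graph with variable nodes $v_1, \ldots, v_L$ and check nodes $c_p$.
We write $\Nb(\cdot)$ for the set of neighbors of a node.
The edge joining $v_j$ to $c_p$ carries a label $\omega_{j,p} \in \Fq \setminus \{0\}$.
For an assignment $\gv = (g_j : v_j \in \Nb(c_p))$ of field elements to the neighbors of $c_p$, let $\mathcal{G}_p(\gv) = 1$ if $\sum_j \omega_{j,p}\, g_j = 0$ in $\Fq$, and let $\mathcal{G}_p(\gv) = 0$ otherwise.

\subsection{Sparse Regression LDPC Denoiser}

We recall Definition~5 of~\cite{ebert2023sparse}, without its restriction on $N$.
The symbol $\propto$ means that the right-hand side is divided by its sum over $g \in \Fq$.

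\begin{definition}[BP-N Denoiser] \label{definition:Denoiser}
Given $\rv$, form the local beliefs
\begin{equation} \label{equation:Local}
\alphav_\ell(g) \propto e^{\rv_\ell(g)/\tau^2}
\end{equation}
and set all messages to the all-ones vector.
Then repeat the following $N$ times.
First, on every edge, compute
\begin{equation} \label{equation:Variable}
\muv_{v_\ell \to c_p}(g) \propto \alphav_\ell(g) \prod_{c \in \Nb(v_\ell) \setminus c_p} \muv_{c \to v_\ell}(g) .
\end{equation}
Second, on every edge, compute
\begin{equation} \label{equation:Check}
\muv_{c_p \to v_\ell}(g) = \sum_{\gv :\, g_\ell = g} \mathcal{G}_p(\gv) \prod_{v_j \in \Nb(c_p) \setminus v_\ell} \muv_{v_j \to c_p}(g_j) .
\end{equation}
The output is $\etav(\rv) = (\hat{\sv}_1(\rv), \ldots, \hat{\sv}_L(\rv))$, with entries
\begin{equation} \label{equation:Output}
\hat{\sv}_\ell(\rv, g) \propto \alphav_\ell(g) \prod_{c \in \Nb(v_\ell)} \muv_{c \to v_\ell}(g) .
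\end{equation}
\end{definition}

All of these vectors are non-negative.
Their entries at $g = 0$ stay positive because the all-zero assignment satisfies every check.
Hence, every normalizing sum is positive.
An implementation may evaluate \eqref{equation:Check} by a fast transform; this does not change the function $\etav$.

\section{Denoiser is Lipschitz Continuous}
\label{section:Lipschitz}

We control relative changes in the outputs, and convert them to absolute changes at the end.

\begin{definition}
A function $f : \mathbb{R}^{qL} \to [0, \infty)$ is \emph{log-Lipschitz}, with constant $K \geq 0$, if
\begin{equation} \label{equation:LogLipschitz}
f(\rv') \geq e^{-K \|\rv - \rv'\|} f(\rv) \qquad \forall\, \rv, \rv' \in \mathbb{R}^{qL} .
\end{equation}
\end{definition}

\begin{lemma} \label{lemma:Closure}
If $f_1$ and $f_2$ are log-Lipschitz, then so are $f_1 + f_2$, $f_1 f_2$, and, when $f_1$ is positive, $1/f_1$.
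\end{lemma}
\begin{IEEEproof}
Let $K_1$ and $K_2$ be their constants.
Adding the two instances of \eqref{equation:LogLipschitz} gives the constant $\max(K_1, K_2)$ for $f_1 + f_2$.
Multiplying them gives $K_1 + K_2$ for $f_1 f_2$.
Exchanging $\rv$ with $\rv'$ and dividing by $f_1(\rv) f_1(\rv')$ gives $K_1$ for $1/f_1$.
\end{IEEEproof}

\begin{theorem} \label{theorem:Lipschitz}
For every factor graph, every choice of edge labels, every $N \geq 0$, and every $\tau > 0$, the BP-N denoiser is Lipschitz continuous on $\mathbb{R}^{qL}$.
\end{theorem}
\begin{IEEEproof}
Non-negative constants and the functions $e^{\rv_j(h)/\tau^2}$ are log-Lipschitz with constant $1/\tau^2$.
Equations \eqref{equation:Local}--\eqref{equation:Output} build each output entry $f = \hat{\sv}_\ell(\cdot, g)$ from these by finitely many sums, products, and reciprocals of positive functions.
By Lemma~\ref{lemma:Closure}, $f$ is log-Lipschitz with some constant $K$.
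Since $f$ is a probability and $1 - e^{-x} \leq x$,
\begin{equation*}
f(\rv) - f(\rv') \leq \big( 1 - e^{-K \|\rv - \rv'\|} \big) f(\rv) \leq K \|\rv - \rv'\| .
\end{equation*}
The same holds with $\rv$ and $\rv'$ exchanged.
Thus, each of the $qL$ entries of $\etav$ is Lipschitz, and so is $\etav$.
\end{IEEEproof}

Constants are only added or maximized in this proof, so $K$ is $1/\tau^2$ times a number that does not depend on $\tau$.
As in~\cite{ebert2023sparse}, one Lipschitz constant therefore serves all AMP iterations, during which $\tau^2$ is at least the channel noise variance.

\section{Conclusion}
\label{section:Conclusion}

The BP-N denoiser is Lipschitz continuous because it computes bounded quantities from exponentials without subtracting.
This proves the theorem of Ebert, Chamberland, and Narayanan for arbitrary edge labels and removes its girth condition.
The same proof applies to any fixed finite message schedule.
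Our results concern only the regularity of the denoiser.
They do not address the other hypotheses of state evolution, nor do they extend the closed-form Onsager term of~\cite{ebert2023sparse} to graphs with short cycles.

\appendices

\section{Derivation of Explicit Constants}
\label{appendix:Constants}

For a sequence of codes, one wants a Lipschitz constant that does not grow with $L$.
We obtain one by counting how often each observation enters a product.

Let $M_{\ell j}$ be the number of walks of length at most $2N$ from $v_\ell$ to $v_j$ in the factor graph that never immediately reverse an edge.
The walk of length zero is counted when $j = \ell$.
Equivalently, $M_{\ell j}$ is the number of copies of $v_j$ in the \emph{computation tree} of $v_\ell$, which is obtained by unrolling \eqref{equation:Variable}--\eqref{equation:Output}~\cite{richardson2008modern}.
Reversing walks shows that $M_{\ell j} = M_{j \ell}$.
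Set $T = \max_\ell \sum_j M_{\ell j}$.
If variable and check degrees are at most $d_v$ and $d_c$, then
\begin{equation*}
T \leq \sum_{k=0}^{N} (d_v d_c)^k ,
\end{equation*}
whatever the values of $L$ and $q$.
For a section $\uv_j$ of a vector $\uv \in \mathbb{R}^{qL}$, write $\osc(\uv_j) = \max_g \uv_j(g) - \min_g \uv_j(g)$.

The next proof adds up multiplicative errors in the manner of~\cite{ihler2005loopy}.
Its last step reproves a known comparison between total variation and the Hilbert projective metric, whose sharp form appears in~\cite{cohen2023hyperbolic}.

\begin{proposition} \label{proposition:Perturbation}
Let $\rv, \uv \in \mathbb{R}^{qL}$ and $\dv_\ell = \hat{\sv}_\ell(\rv + \uv) - \hat{\sv}_\ell(\rv)$.
For every $A \subseteq \Fq$,
\begin{equation} \label{equation:Perturbation}
\Big| \sum_{g \in A} \dv_\ell(g) \Big| \leq \frac{D_\ell}{4},
\qquad D_\ell = \frac{1}{\tau^2} \sum_j M_{\ell j} \osc(\uv_j) .
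\end{equation}
\end{proposition}
\begin{IEEEproof}
Adding a constant to a section leaves \eqref{equation:Local} unchanged, so we may assume that $\min_g \uv_j(g) = 0$ for all $j$.
Every term on the right of \eqref{equation:Variable}--\eqref{equation:Output} contains exactly one entry from each input vector of that update.
Rescaling an input thus only rescales the result, and we may omit every normalization except the last.
Let $\bv$ and $\bv'$ be the resulting right-hand sides of \eqref{equation:Output} at $\rv$ and at $\rv + \uv$.

Passing from $\rv$ to $\rv + \uv$ multiplies $e^{\rv_j(g)/\tau^2}$ by a factor in $[1, e^{\osc(\uv_j)/\tau^2}]$ and leaves the initial messages fixed.
If the entries of the $i$th input of an update are multiplied by factors in $[1, e^{a_i}]$, then each term, and hence each output entry, is multiplied by a factor in $[1, e^{\sum_i a_i}]$.
The exponents therefore add over the computation tree, which gives
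\begin{equation} \label{equation:Sandwich}
\bv(g) \leq \bv'(g) \leq e^{D_\ell}\, \bv(g) \qquad \forall g \in \Fq .
\end{equation}

Let $x$ and $y$ be the sums of $\bv$ over $A$ and over its complement.
If either is zero, it remains zero for $\bv'$, and the left side of \eqref{equation:Perturbation} vanishes.
Otherwise, by \eqref{equation:Sandwich}, $\log x$ and $\log y$ each increase by an amount in $[0, D_\ell]$, so $\log(x/y)$ changes by at most $D_\ell$.
The probability of $A$ is $x/(x+y) = \varphi(\log(x/y))$, where $\varphi(t) = 1/(1 + e^{-t})$.
The claim follows from $0 < \varphi' = \varphi(1 - \varphi) \leq 1/4$.
\end{IEEEproof}

\begin{corollary} \label{corollary:Constants}
For all $\rv, \uv \in \mathbb{R}^{qL}$, all $\ell, j$, and all $g, h \in \Fq$,
\begin{align}
\left| \frac{\partial \hat{\sv}_\ell(\rv, g)}{\partial \rv_j(h)} \right| &\leq \frac{M_{\ell j}}{4 \tau^2} , \label{equation:Jacobian} \\
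\| \etav(\rv + \uv) - \etav(\rv) \| &\leq \frac{T}{2 \tau^2} \|\uv\| . \label{equation:Euclidean}
\end{align}
\end{corollary}
\begin{IEEEproof}
The denoiser is smooth because its normalizing sums are positive.
For \eqref{equation:Jacobian}, apply Proposition~\ref{proposition:Perturbation} with $A = \{g\}$ and with $\uv_j(h)$ as the only non-zero entry of $\uv$, and let that entry tend to zero.

For \eqref{equation:Euclidean}, the same proposition shows that the positive and negative parts of $\dv_\ell$ each have mass at most $D_\ell/4$.
Together with $\osc(\uv_j) \leq \sqrt{2}\, \|\uv_j\|$, this yields
\begin{equation*}
\|\dv_\ell\| \leq \frac{\sqrt{2}}{4} D_\ell \leq \frac{1}{2\tau^2} \sum_j M_{\ell j} \|\uv_j\| .
\end{equation*}
Every row and column of $M$ sums to at most $T$, so the Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_\ell \|\dv_\ell\|^2
\leq \frac{T}{4\tau^4} \sum_{\ell, j} M_{\ell j} \|\uv_j\|^2
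\leq \frac{T^2}{4\tau^4} \|\uv\|^2 .
\end{equation*}
Taking square roots completes the proof.
\end{IEEEproof}

\begin{remark}[Girth]
The proof in~\cite{ebert2023sparse} uses its girth condition in the form that no variable appears twice in a computation tree, that is, $M_{\ell j} \leq 1$.
In that case, \eqref{equation:Jacobian} bounds every Jacobian entry by $1/(4\tau^2)$.
When an iteration comprises both \eqref{equation:Variable} and \eqref{equation:Check}, a girth above $4N$ ensures $M_{\ell j} \leq 1$, but a girth above $N$ does not.
For example, join two binary variables by $k \geq 2$ copies of the check $v_1 + v_2 = 0$ and take $N = 1$.
The girth is four, and $\partial \hat{\sv}_1(\rv, 0) / \partial \rv_2(0) = k/(4\tau^2)$ at $\rv = \mathbf{0}$.
Theorem~\ref{theorem:Lipschitz} and Corollary~\ref{corollary:Constants} hold under either reading of the condition.
\end{remark}

\begin{remark}[Tightness]
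Take the binary repetition code with checks $v_\ell + v_{\ell+1} = 0$ for $1 \leq \ell < L$, and let $N \geq L - 1$.
Then $M_{\ell j} = 1$ for all $\ell, j$, and $T = L$.
Moreover, $\hat{\sv}_\ell(\rv, 0) = \varphi(\wv^{\mathrm{T}} \rv / \tau^2)$, where $\wv = (1, -1, \ldots, 1, -1)^{\mathrm{T}} \in \mathbb{R}^{2L}$.
The Jacobian at $\rv = \mathbf{0}$ is $\wv \wv^{\mathrm{T}} / (4\tau^2)$, which has operator norm $L/(2\tau^2)$.
Hence, neither numerical constant in Corollary~\ref{corollary:Constants} can be reduced.
\end{remark}

\end{document}
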